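# Identification of Partially Observed Linear Causal Models from Few Domains

Claude

*Autonomous unpublished manuscript*

## 1 Results and proofs

Throughout, $n\ge2$ observed variables form a mixture $\mathbf X=\mathbf M\varepsilon$ of $p>n$ noise terms, which are uncorrelated within each of $T$ domains. We write $m_i$ for the columns of $\mathbf M$ and $r(J)$ for the rank of the columns indexed by $J\subseteq[p]$. The variances of $\varepsilon_i$ form the column $s_i\in\mathbb R^T$ of a matrix $\mathbf S$. The observed covariances are

$$\Sigma_t=\sum_{i=1}^p s_{ti}\,m_im_i^\top,\qquad t=1,\dots,T.\tag{1}$$

Say that $\mathbf M$ is in *general position* if every $n$ of its columns are independent. Adams, Hansen and Zhang [1, Theorem 1] identify such an $\mathbf M$ when $p\le 2n-2$ and $\mathbf S$ has rank $p$, which takes at least $p$ domains. We keep their hypothesis on $\mathbf M$, with no exceptional mixing matrices. For almost every $\mathbf S$, the number of domains needed is then governed by

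$$T_*=\Big\lceil \frac p\gamma\Big\rceil=\Big\lfloor\frac{2n-2}{\gamma}\Big\rfloor,\qquad \gamma=2n-1-p.\tag{2}$$

This number stays bounded when $p\le(2-\delta)n$ for a fixed $\delta>0$.

- Whenever $T_*\ge4$, it is the exact threshold for local identification of all such $\mathbf M$. One further domain gives global identification among regular models (Theorem 1).
- Against all competing models with at most $p$ noise terms, $2T_*$ domains always suffice. If $\gamma$ divides $n-1$, the threshold is again exactly $T_*$ (Theorem 3 and Corollary 1).
- General position can be replaced by rank conditions that sparse causal graphs satisfy. Four domains then identify causal models with arbitrarily many latent variables (Theorems 2–4).

"Almost every" refers to Lebesgue measure on positive matrices $\mathbf S$, and the exceptional set may depend on $\mathbf M$. A *competitor* is any real pair $(\tilde{\mathbf M},\tilde{\mathbf S})$ that gives the same $\Sigma_t$, where $\tilde{\mathbf M}$ has $\tilde p\le p$ nonzero columns. No sign or rank condition is imposed on it. It is *equivalent* to the true model if $\tilde{\mathbf M}$ equals $\mathbf M$ up to permutation and scaling of columns.

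Put $u\circ v=uv^\top+vu^\top$. The linearization of (1) is the system

$$\sum_{i}\big(\alpha_{ti}\,m_im_i^\top+s_{ti}\,m_i\circ u_i\big)=0,\qquad t=1,\dots,T,\tag{3}$$

in unknowns $\alpha_{ti}\in\mathbb R$ and $u_i\in\mathbb R^n$. A pair is *regular* if its only solutions are the rescalings $u_i=c_im_i$, $\alpha_{ti}=-2c_is_{ti}$. By the inverse function theorem, a regular pair is *locally identified*: once columns are normalized, it is an isolated solution of (1). For fixed $\mathbf M$, regularity is the nonvanishing of some minor. So if it holds for one real $\mathbf S$, it holds for almost every $\mathbf S$.

### 1.1 Theorem 1 and its proof

For square mixtures, identification from changing variances goes back to Matsuoka et al. [2]. For $p>n$, Kruskal's theorem [3] applies to (1) once $T\ge2(p-n+1)$. Its extension by Lovitz and Petrov [4], made algorithmic by Sivan [5], drops general position but needs as many domains. Kruskal's inequality is sharp when all three tensor factors are arbitrary [6].

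Many more sources are allowed if both $\mathbf M$ and $\mathbf S$ are generic [7, 8, 9]. Closest to our work, Koiran [10] decomposes generic tensors of rank $4n/3$ from four slices, and Kothari, Moitra and Wein [11] reach rank $(2-\delta)n$ with boundedly many slices. Their certificates are shown to hold when all factors are generic. Such statements may exclude every mixing matrix of a given causal graph, because a latent variable with fewer than $n$ children puts the columns in special position. Here only the variances are generic.

The lower bound below uses Vandermonde columns as in [6], with a parameter count of the kind used in array processing [12]. The upper bound adapts the specialization to coordinate subspaces in [7] and Castelnuovo's device of covering points by two hyperplanes.

Call $D\subseteq[p]$ *free* if there are sets $P,P'\supseteq D$, each indexing independent columns, with $P\cup P'=[p]$. For an independent set $P$ and $a\in P$, choose $\xi^P_a$ with $m_l^\top\xi_a^P=\delta_{la}$ for all $l\in P$. Then

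$$(m_l^\top\xi_a^P)(m_l^\top\xi_b^{P'})=\delta_{la}\delta_{lb}\qquad(a,b\in D,\ l\in[p]).\tag{4}$$

One lemma is needed first.

**Lemma 1.** *Suppose every two-element set is free. Then the matrices $m_im_i^\top$ are independent. Moreover, for almost every $\mathbf S$ with $T+1$ rows, each competitor that is regular on the first $T$ domains is equivalent to the true model.*

*Proof.* Independence follows from (4) with $a=b$. Let $W$ be the span of the $m_im_i^\top$, and suppose $vv^\top=\sum_l c_lm_lm_l^\top$. Applying (4) to $D=\{i,k\}$ shows that $\operatorname{diag}(c_i,c_k)$ has rank at most one. So at most one $c_l$ is nonzero, and $v$ is a multiple of a column.

Fix the first $T$ domains. For each $\tilde p$, the competitors on these domains with unit columns form a real algebraic set, which has finitely many connected components. The regular competitors are isolated points of it, so there are finitely many.

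Each regular competitor gives a space $\tilde W=\operatorname{span}\{\tilde m_j\tilde m_j^\top\}$ of dimension at most $p$. If $\tilde W\ne W$, then $\Sigma_{T+1}\in\tilde W$ is a proper linear condition on the last row of $\mathbf S$. If $\tilde W=W$, the competitor is equivalent by the first paragraph. Fubini's theorem completes the proof. ∎

**Theorem 1.** *Let $\gamma=2n-1-p$.*

*(a) If $T\gamma<p$, some $\mathbf M$ in general position is not locally identified for almost every $\mathbf S$. The competitors can be taken in general position and with positive variances. In particular, if $p\ge2n-1$, no number of domains suffices.*

*(b) If $T\gamma\ge p$ and $T\ge4$, then for every $\mathbf M$ in general position and almost every $\mathbf S$, the pair is regular and hence locally identified.*

*(c) With one more domain than in (b), for almost every $\mathbf S$, every competitor that is regular on the first $T$ domains is equivalent to the true model.*

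By (b), the competitors in (c) include every $n\times p$ matrix in general position, with almost every choice of variances.

*Proof.* **Part (a):** Take $m_i=(1,\theta_i,\dots,\theta_i^{n-1})^\top$ with distinct $\theta_i$. Then $\Sigma_t$ is determined by the $2n-1$ moments $\sum_is_{ti}\theta_i^k$, $0\le k\le 2n-2$.

If $p\ge2n-1$, any small change of $\theta$ can be offset by a small change of $\mathbf S$, found by solving a Vandermonde system.

Otherwise, consider the moment map in the variables $(\theta,\mathbf S)$. It has $p(T+1)$ arguments and only $T(2n-1)<p(T+1)$ values. By Fubini's theorem we can fix $\theta$ so that its Jacobian attains its maximal rank for almost every $\mathbf S$. At such a point the fibre is locally a manifold of positive dimension. Since $\theta$ and the moments determine $\mathbf S$, the vector $\theta$ varies along the fibre. This gives inequivalent competitors arbitrarily close to the true model.

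**Part (b):** Here $p\le2n-2$, so all two-element sets are free. By the independence in Lemma 1, adding domains preserves regularity. We may therefore take $T=\max(T_*,4)$.

Choose a partition $C_1,\dots,C_T$ of $[p]$ and a permutation $\pi$ of $[T]$ without fixed points such that

$$|C_t|\le\gamma,\qquad |C_t|+|C_{\pi(t)}|\le n-1.$$

If $T_*\ge4$, then $2\gamma\le n-1$ by (2), so any classes of size at most $\gamma$ and a cyclic shift will do. Otherwise, halve $[p]$ as evenly as possible, halve each part again, and let $\pi$ exchange the two classes in each half.

Fix $t$. Let $C=C_t$, let $C'$ be either empty or $C_{\pi^{-1}(t)}$, and let $j\notin C\cup C'$. We have $|C|+|C'|+1\le n$ and $p+|C|+1\le2n$. Hence $[p]$ is covered by sets $P\supseteq C\cup C'\cup\{j\}$ and $P'\supseteq C\cup\{j\}$ of size at most $n$. The functional

$$Y\longmapsto(\xi^P_j)^\top Y\xi_j^{P'}\tag{5}$$

equals one on $m_jm_j^\top$. It vanishes on all other $m_lm_l^\top$, on $m_i\circ u$ for $i\in C$ and any $u$, and on $m_i\circ m_k$ for $i,k\in C'$.

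To remove the rescalings from (3), restrict $u_i$ to a hyperplane that misses $m_i$ and contains the other columns of its class. Set

$$s_i=e_t+z\,i\,e_{\pi(t)}\qquad(i\in C_t),$$

with a parameter $z$. Suppose (3) has a nonzero solution for every $z$. Then it has a solution $(\alpha,u)+z(\alpha',u')+\cdots$ that is polynomial in $z$, with $(\alpha,u)\ne0$.

The constant term in domain $t$ is

$$\sum_j\alpha_{tj}m_jm_j^\top+\sum_{i\in C}m_i\circ u_i=0.$$

By (5) with $C'$ empty, $\alpha_{tj}=0$ for $j\notin C$. Extend the columns of $C$ to a basis and compare coefficients. This gives $\alpha_{ti}=0$ for $i\in C$, and

$$u_i=\sum_{k\in C\setminus\{i\}}x_{ik}m_k,\qquad x_{ik}=-x_{ki}.$$

With $C'=C_{\pi^{-1}(t)}$, the coefficient of $z$ is therefore

$$\sum_j\alpha'_{tj}m_jm_j^\top+\sum_{i\in C}m_i\circ u_i'+\sum_{i<k\text{ in }C'}(i-k)\,x_{ik}\,m_i\circ m_k=0.$$

By (5), $\alpha'_{tj}=0$ for $j\notin C\cup C'$. For $i<k$ in $C'$, multiply on the left by $(\xi_i^{C\cup C'})^\top$ and on the right by $\xi_k^{C\cup C'}$. This gives $x_{ik}=0$. Every class occurs as some $C'$, so $(\alpha,u)=0$, a contradiction. Thus some $\mathbf S$ gives a regular pair, and so does almost every $\mathbf S$.

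**Part (c):** Apply Lemma 1. ∎

### 1.2 Proof of Theorem 2

We next remove general position.

**Theorem 2.** *Suppose that, for an integer $\kappa\ge2$,*

$$|J|\le\kappa\,\big(2r(J)-1-|J|\big)\qquad\text{whenever }|J|\ge2.\tag{6}$$

*Then the conclusions of Theorem 1(b) and (c) hold for $\mathbf M$ whenever $T\ge2\kappa(2\kappa-1)$.*

Some $\kappa$ satisfies (6) exactly when $|J|\le2r(J)-2$ for all $|J|\ge2$. This is the condition of [4] for $\mathbf S$ of rank $p$. In general position, the least such $\kappa$ is $T_*$.

We use three theorems of Edmonds [13, Chapters 42 and 44]. In the first two, $\rho$ is the rank function of a matroid on $E$.

- **Covering.** $E$ is a union of $k$ independent sets if and only if $|J|\le k\rho(J)$ for all $J\subseteq E$.
- **Packing.** A set $E'\subseteq E$ contains $k$ disjoint bases if and only if $|E'\setminus Y|\ge k(\rho(E)-\rho(Y))$ for all $Y\subseteq E'$.
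- **Induced matroids.** Let $f\ge0$ be integer-valued and submodular with $f(\varnothing)=0$. The sets $D$ with $|D\cap J|\le f(J)$ for all $J$ are the independent sets of a matroid, with rank function $\rho(D)=\min_J\{f(J)+|D\setminus J|\}$.

The colouring step resembles the bound on weak induced arboricity in [14].

*Proof.* **Free sets:** Put $f(J)=2r(J)-|J|$. Duplicate the columns in $D$ and apply covering with $k=2$. This shows that $D$ is free exactly when $|D\cap J|\le f(J)$ for all $J$.

By (6), $f=1$ on singletons and $f(J)\ge1+|J|/\kappa$ for $|J|\ge2$. Hence the free sets form a matroid with $\rho(D)\ge|D|/\kappa$, and all two-element sets are free. By covering, $[p]$ splits into $\kappa$ free sets.

**Refining the partition:** Let $D$ be one of them. For each $j$ such that $D\cup\{j\}$ is not free, let $H_j\cup\{j\}$ be its unique circuit, with $H_j\subseteq D$. Then $|H_j|\ge2$.

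Suppose $q$ of the sets $H_j$ have union $D'$. Together with the $q$ indices $j$, the set $D'$ still has $\rho$-rank $|D'|$. So $q\le(\kappa-1)|D'|$. By Hall's theorem we can choose $a_j\in H_j$ with no element chosen more than $\kappa-1$ times.

Join each $a_j$ to one other element of $H_j$. Every subgraph of the resulting graph on $D$ has average degree at most $2\kappa-2$. So the graph has a proper colouring with $2\kappa-1$ colours, and no colour class contains an $H_j$.

Doing this for each $D$ partitions $[p]$ into at most $\kappa(2\kappa-1)$ classes $C$ such that $C\cup\{j\}$ is free for every $j$.

**Regularity:** Give each class $C$ two domains of its own. Let the $s_i$, $i\in C$, be supported on these domains and pairwise nonproportional. Restrict the $u_i$ to hyperplanes as before.

In these two domains, (4) for the free set $C\cup\{j\}$ gives $\alpha_{tj}=0$ for $j\notin C$. The columns of $C$ are independent. Comparing coefficients in (3) therefore gives $u_i=\sum_{k\in C\setminus\{i\}}x_{ik}m_k$ and $x_{ik}s_i+x_{ki}s_k=0$. So all $u_i$ vanish, and then $\alpha=0$. This proves (b), and Lemma 1 gives (c). ∎

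### 1.3 Characterizing good directions

We now turn to competitors that need not be regular. In this section and the next, $T=2h$ with $h\ge2$, and $A=\mathbb C^T$. We use the following condition on $\mathbf M$.

**Partition condition.** *For every $i$, the other columns can be split into $2h-1$ classes, possibly empty, so that $m_i$ together with any $h$ classes is linearly independent.*

For $x\in A$, define

$$K_i(x)=x\wedge\Lambda^{h-1}A\wedge s_i,\qquad I(x)=\sum_iK_i(x)\otimes m_i\ \subseteq\ \Lambda^{h+1}A\otimes\mathbb C^n.$$

The space $K_i(x)$ has dimension $d=\binom{2h-2}{h-1}$ if $x\wedge s_i\neq0$, and is zero otherwise. Call $x$ *good* if $\dim I(x)=pd$. The sum defining $I(x)$ is then direct.

**Proposition 1.** *Under the partition condition, for almost every $\mathbf S$, the directions that are not good form an algebraic subset of $A$ of codimension at least two.*

*Proof.* Let $\bar A=\mathbb C^{2h-1}$. Let $Z\subseteq\bar A^p$ be the algebraic set of tuples $(b_1,\dots,b_p)$ with

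$$\dim\sum_j(\Lambda^{h-1}\bar A\wedge b_j)\otimes m_j<pd.$$

Fix $i$ and its partition. Put $b_j=e_c$ for $j$ in class $c$, and let $b_i$ be any nonzero vector. Consider a relation $\sum_jk_j\otimes m_j=0$ with $k_j\in\Lambda^{h-1}\bar A\wedge b_j$. The coefficient of $e_{c_1}\wedge\dots\wedge e_{c_h}$ involves only $m_i$ and the classes $c_1,\dots,c_h$. These columns are independent, so all $k_j$ vanish. Thus the tuple lies outside $Z$ for every $b_i\neq0$. In particular, $Z$ is a proper subset.

Suppose $Z$ has a component of codimension one. The connected group $(\mathbb C^*)^p$ of rescalings preserves $Z$, and hence this component. Its equation is therefore homogeneous in each $b_j$, and has positive degree in some $b_i$. Substitute the coordinate vectors given by the partition for that $i$. The resulting form in $b_i$ has a nonzero root, contrary to the previous paragraph. So $Z$ has codimension at least two.

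For $x\ne0$, wedging with $x$ identifies $\Lambda^h(A/\mathbb Cx)$ with $x\wedge\Lambda^hA$. Hence $x$ is good exactly when $(s_i\bmod x)_i\notin Z$. The pairs $(x,\mathbf S)$ with $x$ not good thus have codimension at least two in $A\times A^p$. By the theorem on fibre dimensions, the same bound holds in $A$ for all $\mathbf S$ outside a proper algebraic set. The real points of that set have measure zero. ∎

### 1.4 Proofs of Theorem 3 and its associated lemmas

Assume the partition condition. Take $\mathbf S$ as in Proposition 1, with the ratios $s_{1i}/s_{2i}$ distinct. The covariances determine the linear maps

$$\Phi_x(\omega\otimes\xi)=\sum_t(x\wedge\omega\wedge e_t)\otimes\Sigma_t\xi=\sum_i(m_i^\top\xi)\,(x\wedge\omega\wedge s_i)\otimes m_i\tag{7}$$

on $\Lambda^{h-1}A\otimes\mathbb C^n$.

For fixed $x$, this is a Koszul flattening in the sense of Landsberg and Ottaviani [15], who extended Strassen's equations [16]. Reading a decomposition from a flattening whose rank is additive follows [17, 11]. Our additional step is to vary $x$ and use Proposition 1 to show that the resulting coefficients are polynomial in $x$.

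#### 1.4.1 Proof of Lemma 2

**Lemma 2.** *(i) For good $x$, the image of $\Phi_x$ is $I(x)$.*

*(ii) If $a_i\in A$ and $\sum_i(a_i\wedge s_i)\otimes m_i=0$, then $a_i\wedge s_i=0$ for every $i$.*

*Proof.* (i) By (7), $\Phi_x$ factors through $\bigoplus_iK_i(x)$. It suffices to show that the map into this direct sum is onto.

Since $\Lambda^{2h}A\cong\mathbb C$, every functional on the sum has the form $(k_i)\mapsto\sum_ik_i\wedge\eta_i$ with $\eta_i\in\Lambda^{h-1}A$. If it vanishes on the image, then

$$\sum_i(m_i^\top\xi)\,x\wedge\omega\wedge s_i\wedge\eta_i=0\qquad\text{for all }\omega,\xi.$$

Hence $\sum_i(x\wedge\eta_i\wedge s_i)\otimes m_i=0$. As $x$ is good, each term vanishes, and so the functional is zero.

(ii) Wedge the relation with $x\wedge\omega'$, where $x$ is good and $\omega'\in\Lambda^{h-2}A$. Directness gives $x\wedge\omega'\wedge a_i\wedge s_i=0$. The elements $x\wedge\omega'$ span $\Lambda^{h-1}A$, and $h+1\le\dim A$. Therefore $a_i\wedge s_i=0$. ∎

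#### 1.4.2 Proof of Lemma 3

**Lemma 3.** *Let $N$ be the space of all $y\in A\otimes\mathbb C^n$ such that $x\wedge\omega\wedge y\in\operatorname{im}\Phi_x$ for every good $x$ and every $\omega\in\Lambda^{h-1}A$. Then the vectors $s_i\otimes m_i$ form a basis of $N$.*

*Proof.* These vectors lie in $N$ by Lemma 2(i). They are independent because a good direction exists. To show that they span, we twice use the following standard fact: a regular function on the complement of an algebraic set of codimension at least two in $\mathbb C^k$ is a polynomial.

Let $y\in N$. For good $x_1$ and arbitrary $x_2,\dots,x_h$, there is a unique expansion

$$x_1\wedge\dots\wedge x_h\wedge y=\sum_ik_i(x_1,\dots,x_h)\otimes m_i,\qquad k_i\in K_i(x_1).\tag{8}$$

Near a good point, the spaces $K_i(x_1)$ have bases that depend polynomially on $x_1$. So the $k_i$ are regular functions by Cramer's rule. By Proposition 1 they extend to polynomials on $A^h$.

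Uniqueness in (8) shows that $k_i$ is homogeneous of degree one in each argument, and that it vanishes when two arguments agree. These identities extend from good $x_1$ to all $x_1$ by density. Thus $k_i$ is multilinear and alternating.

We have $s_i\wedge k_i=0$ and $x_1\wedge k_i=0$. By alternation, $x_a\wedge k_i=0$ for every $a$. An $(h+1)$-vector annihilated by $h+1$ independent vectors is a multiple of their wedge product. Hence

$$k_i=c_i(x_1,\dots,x_h)\;x_1\wedge\dots\wedge x_h\wedge s_i$$

wherever this product is nonzero, and $c_i$ is a regular function there.

The product vanishes where $h$ vectors in the $(2h-1)$-dimensional space $A/\mathbb Cs_i$ are dependent. This locus has codimension $h\ge2$, so $c_i$ is a polynomial. It is homogeneous of degree zero, and hence constant.

Now (8) says that $y-\sum_ic_i\,s_i\otimes m_i$ is annihilated by all of $\Lambda^hA$. Since $h<\dim A$, it is zero. ∎

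#### 1.4.3 Proof of Theorem 3

**Theorem 3.** *Let $\mathbf M$ satisfy the partition condition for some $h\ge2$, and suppose there are at least $2h$ domains. For almost every $\mathbf S$, every competitor is equivalent to the true model. Moreover, a randomized algorithm recovers the columns of $\mathbf M$, up to order and scale, from the exact covariances with probability one. It uses $\operatorname{poly}(n,2^h)$ arithmetic operations and one $p\times p$ eigendecomposition.*

*Proof.* Use only the first $2h$ domains.

**Uniqueness:** Apply (7) to a competitor. For good $x$,

$$I(x)=\operatorname{im}\Phi_x\subseteq\sum_{j=1}^{\tilde p}(x\wedge\Lambda^{h-1}A\wedge\tilde s_j)\otimes\tilde m_j.$$

The left side has dimension $pd$, and the right side has dimension at most $\tilde pd$. So $\tilde p=p$, the two sides are equal, and the right side is a direct sum of nonzero spaces. In particular, $0\neq\tilde s_j\otimes\tilde m_j\in N$.

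By Lemma 3, $\tilde s_j\otimes\tilde m_j=\sum_ic_i\,s_i\otimes m_i$. Wedging with $\tilde s_j$ and applying Lemma 2(ii) gives $c_i\,\tilde s_j\wedge s_i=0$ for every $i$. The $s_i$ are pairwise nonproportional, so exactly one $c_i$ is nonzero. For this index, $\tilde s_j\propto s_i$ and $\tilde m_j\propto m_i$. By directness, different $j$ give different $i$.

**Recovery:** Impose the linear conditions that define $N$ at $2hn$ independent Gaussian directions $x$. These are almost surely good. A vector outside $N$ satisfies the conditions only on a proper closed subset of the good directions. So each direction almost surely lowers the dimension until $N$ is reached.

Next compute the kernel $N_2$ of the wedge map $A\otimes N\to\Lambda^2A\otimes\mathbb C^n$. By Lemmas 2(ii) and 3, it has the basis $s_i\otimes s_i\otimes m_i$. Taking coordinate 1 or coordinate 2 of the first factor gives isomorphisms $R_1,R_2:N_2\to N$. The operator $R_1R_2^{-1}$ has the distinct eigenvalues $s_{1i}/s_{2i}$, with eigenvectors $s_i\otimes m_i$. ∎

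#### 1.4.4 Proof of Corollary 1

**Corollary 1.** *The conclusions of Theorem 3 hold with $T$ domains, for some $h\le T/2$, in each of the following cases.*

*(a) $\mathbf M$ is in general position, $p\le2n-2$, and one of the following holds:*

1. *$\gamma$ divides $n-1$ and $T\ge T_*$;*
2. *$2\gamma\ge(T_*+1)(T_*+3)$ and $T\ge T_*+3$;*
3. *$T\ge2T_*$.*

*(b) $T\ge4$, and $2|J|<3r(J)$ for every nonempty $J$.*

*Proof.* (a) Suppose there are integers $h\ge2$ and $a,b\ge0$ with

$$n-1=ha+b,\qquad a+b\le\gamma.\tag{9}$$

Take $2h-2$ classes of capacity $a$ and one of capacity $a+b$. Their total capacity is $2n-2-a-b\ge p-1$, and any $h$ of them hold at most $n-1$ columns. So the partition condition holds. It remains to solve (9) with $2h\le T$. Note that $\gamma\le n-2$, since $p>n$.

1. Take $a=\gamma$ and $b=0$. Then $h\ge2$ and $2h=T_*$.
2. Take $h=\lceil T_*/2\rceil+1$ and $a=\lfloor(n-1)/h\rfloor$. By (2), $(2n-2)/\gamma<2h-1$, so $a<\gamma-\gamma/(2h)$. The hypothesis gives $b\le h-1\le\gamma/(2h)$.
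3. Take $a=\lceil\gamma/2\rceil$ and $h=\lfloor(n-1)/a\rfloor$. Then $2\le h\le T_*$ and $a+b\le2a-1\le\gamma$.

(b) Fix $i$. We apply packing to $E'=[p]\setminus\{i\}$ in the dual of the column matroid. For $Y\subseteq E'$ and $J=[p]\setminus Y$, the condition for three disjoint bases reads $|J|-1\ge3(|J|-r(J))$. This is the hypothesis.

Enlarge the three dual bases to a partition of $E'$. The index $i$ together with any two classes avoids a dual basis, and is therefore independent. This is the partition condition for $h=2$. ∎

**Remark:** Corollary 1 contains Theorem 1 of [1] for $p>n$, with no exceptional variances. If $\mathbf S$ has rank $p$, then linear combinations of the covariances produce any desired $2T_*\times p$ variance matrix, and every competitor remains a competitor. Also, the choice $a=1$, $b=\gamma-1$ in (9) gives Kruskal's count $2(p-n+1)$.

### 1.5 Proof of Theorem 4

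Consider the model of [1]. The variables satisfy $\mathbf V=\mathbf F\mathbf V+\varepsilon$ on a DAG with observed vertices $\mathcal X$ and latent vertices $\mathcal L$, and $\mathbf M$ consists of the observed rows of $(\mathbf I-\mathbf F)^{-1}$. A *bottleneck* from $J$ to $K$ is a set that meets every directed path from $J$ to $K$, including paths of length zero. The three conditions of [1] are as follows.

- *Bottleneck condition:* for every vertex $v$, the set $\mathrm{Ch}(v)$ is the unique smallest bottleneck from $\mathrm{Ch}(v)$ to $\mathcal X$.
- *Strong non-redundancy:* $\mathrm{Ch}(l)\not\subseteq\mathrm{Ch}(v)\cup\{v\}$ for latent $l$ and $v\ne l$.
- *Bottleneck faithfulness:* the submatrix of $\mathbf M$ with rows $K$ and columns $J$ has rank equal to the size of a smallest bottleneck from $J$ to $K$.

Under these conditions, $\mathbf M$ up to column permutation and scaling identifies $\mathbf F$ up to trivialities, that is, up to relabelling and rescaling of latent variables [1, Theorem 3].

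Theorems 1 and 3 of [1] can be combined only if there is at most one latent variable. Indeed, a latent column lies in the span of its children's columns, so general position forces $|\mathrm{Ch}(l)|\ge n$. Since $\mathcal X$ is a bottleneck of size $n$, the bottleneck condition gives $\mathrm{Ch}(l)=\mathcal X$. Two such latent variables violate strong non-redundancy. The next result removes this restriction. Write $\partial U=\mathrm{Ch}(U)\setminus U$.

**Theorem 4.** *Let $\mathbf F$ be bottleneck faithful.*

*(a) If $|\partial U|\ge2|U|+1$ for every nonempty $U\subseteq\mathcal L$, then four domains identify $\mathbf M$ against all competitors, for almost every $\mathbf S$.*

*(b) If $|\partial U|\ge(1+\delta)|U|+1$ for every nonempty $U\subseteq\mathcal L$, where $\delta>0$, then Theorem 2 applies with $\kappa=\lceil1+3/\delta\rceil$.*

*If the bottleneck and strong non-redundancy conditions also hold, then $\mathbf F$ is identified up to trivialities. This takes four domains in case (a). In case (b) it takes at most $4\kappa^2$ domains, with competitors regular as in Theorem 2.*

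*Proof.* Let $J$ be dependent, and put $u=|J|-r(J)\ge1$. Let $B$ be a smallest bottleneck from $J$ to $\mathcal X$, so that $|B|=r(J)$. Let $U$ consist of the vertices reachable from $J\setminus B$ by paths avoiding $B$. Then $U\subseteq\mathcal L$, $|U|\ge|J\setminus B|\ge u$, and $\partial U\subseteq B$.

In case (a), this gives $r(J)\ge2u+1$, which is $2|J|<3r(J)$. Nonempty independent sets satisfy the same inequality, so Corollary 1(b) applies.

In case (b), it gives $w:=2r(J)-1-|J|\ge\delta u$. Hence $|J|=w+2u+1\le(1+3/\delta)w$. Independent sets satisfy (6) because $\kappa\ge2$. So Theorem 2 applies.

The statement about $\mathbf F$ now follows from [1, Theorem 3]. ∎

**Remark:** For factor models, the condition in (a) is the counting rule associated with Anderson and Rubin [18]. Here the latent variables may cause one another, and the condition does not restrict edges leaving observed variables. For an example, take a chain of $k$ latent variables. Give each two observed children of its own, and give the last a third. All the graphical conditions hold, and bottleneck faithfulness is generic [1]. Four domains suffice for every $k$, whereas [4] requires at least $2k+2$.

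## 2 Detailed comparison

The table lists numbers of domains for $n=101$ and an arbitrary $\mathbf M$ in general position. The last column uses the least $h$ allowed by (9).

| $p$ | Required in [1] | Kruskal [3] | Exact local threshold (Theorem 1) | Sufficient against all competitors (Theorem 3) |
|---|---|---|---|---|
| 151 | 151 | 102 | 4 | 4 |
| 181 | 181 | 162 | 10 | 10 |
| 186 | 186 | 172 | 13 | 18 |
| 196 | 196 | 192 | 40 | 40 |
| 200 | 200 | 200 | 200 | 200 |

The fourth column is also a lower bound for global identification. So the last column is optimal wherever the two agree, and the count in [1] is optimal at $p=2n-2$.

Three questions are not settled here. We do not know whether $\max(T_*,4)$ domains always exclude every competitor. We have not determined when three domains suffice. Finally, the bound in Theorem 2 is quadratic in $\kappa$, while the lower bound from Theorem 1(a) is linear.
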